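\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfn}{\mathbf{n}}

\title{A short proof of concentration for the worst-risk minimizer
in generalized structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the plug-in estimator of the worst-risk minimizer in structural
equation models with a random transfer matrix. The main theorem of Kennerberg
and Wit makes three claims about it: almost sure consistency, a concentration
bound for large samples under second moments, and an explicit bound for all
sample sizes under weak moments of order $\zeta>2$. We give a self-contained
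proof from two elementary lemmas. It needs no matrix concentration inequality,
no expansion of the inverse Gram matrix and no separate estimate of a
truncation bias, and it allows any constant in the exponent. The first two
claims follow as stated. The third follows with the same hypotheses, exponent
and range of sample sizes, but with a different explicit prefactor. A change is
unavoidable, since we show that the claim is false with the printed prefactor.
\end{abstract}

\section{Introduction}
Prediction under distributional shift is often studied through structural
equation models (SEMs)
\begin{equation*}
\begin{bmatrix}Y\\X\end{bmatrix}
=B\begin{bmatrix}Y\\X\end{bmatrix}+\epsilon+A,
\end{equation*}
in which $Y$ is a target, $X$ a vector of covariates, $\epsilon$ noise and $A$ a
shift that varies between environments. Anchor regression \citep{Rot} and causal
regularization \citep{KaW} minimize the largest quadratic risk over a family of
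shifts. \citet{KW} allow a random $B$ and several environments, and their
Theorem~1 concerns the consistency and concentration of the plug-in estimator.
For closely related estimators, \citet{Shen} give finite-sample bounds under
Gaussian noise and \citet{Ber} prove consistency in probability under second
moments. The only earlier argument we know for the concentration claims of
\citet{KW} is their own. It linearizes the inverse Gram matrix, applies the
matrix and scalar Hoeffding inequalities to truncated increments, estimates the
two truncation biases and sums four error terms, once for each claim.

Our proof differs in two ways. First, subtracting the normal equations reduces
everything to the accuracy of scalar sample means. This is the textbook
perturbation argument for linear systems \citep[Chapter~7]{Hig}, and entrywise
control of sample moments is familiar from the causal Dantzig \citep{CD}.
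Secondly, we neither centre nor alter the summands. We bound their exponential
moment on the event that no observation is large, so that one scalar inequality
covers both the fluctuation and the bias. This method goes back to \citet{FN},
see also \citet{Nag}, and inequalities of their type were used for least squares
with heavy-tailed noise by \citet{Mol}. The cut-off level $n^\alpha$ and the use
of the strong law for consistency are those of \citet{KW}. Our contribution is
the short derivation, the stronger bound it yields, and the correction of the
third claim.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:consistency} states
Theorem~\ref{main} and proves consistency, and section~\ref{sec:constants}
compares the constants with the original ones. After a discussion in
section~\ref{sec:discussion}, the concentration bounds are proved in
section~\ref{sec:proof} and the counterexamples are given in
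section~\ref{sec:counter}.

\section{The minimizer in a multi-environment setting}\label{sec:model}
For $0\le i\le k$, let $Y^{A_i}\in\R$ and the column vector $X^{A_i}\in\R^p$ be
square integrable and satisfy
\begin{equation}\label{sem}
\begin{bmatrix}Y^{A_i}\\X^{A_i}\end{bmatrix}=(I-B)^{-1}(\epsilon_{A_i}+A_i).
\end{equation}
Here $B$ is a random matrix with $I-B$ a.s.\ invertible, and $A_0=0$. The noise
terms and shifts are square integrable, the law of $(B,\epsilon_{A_i})$ does not
depend on $i$, and $\E[\epsilon_{A_i}A_i^T\mid B]=0$. Fix $0\le\gamma<\infty$ and
weights with $\sum_{i=1}^kw_i^2=1$. With $G_i=\E[X^{A_i}(X^{A_i})^T]$, put
\[
G_+=\sum_{i=1}^kw_i^2G_i+G_0,\qquad
G_\Delta=\sum_{i=1}^kw_i^2G_i-G_0,\qquad
G=G_++\gamma G_\Delta,
\]
and form $Z$ in the same way from $Z_i=\E[X^{A_i}Y^{A_i}]$. The worst-risk
minimizer of \citet{KW} minimizes $\beta^TG\beta-2\beta^TZ$. Under the hypothesis
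of the next proposition it is therefore $\beta_\gamma=G^{-1}Z$.

\begin{prop}\label{pd}
If $G_\Delta$ is non-singular, then $G$ is positive definite.
\end{prop}
\begin{proof}
For $x\in\R^p$, \eqref{sem} gives $x^TX^{A_i}=v^T(\epsilon_{A_i}+A_i)$, where $v$
depends only on $x$ and $B$. The cross term in the square vanishes on
conditioning on $B$, so $x^TG_ix\ge\E[(v^T\epsilon_{A_i})^2]=x^TG_0x$. Hence
$G_\Delta$ is positive semi-definite and, being non-singular, positive definite.
So is $G=(1+\gamma)G_\Delta+2G_0$.
\end{proof}

\section{Estimation of the minimizer}\label{sec:estimation}
Each environment supplies an i.i.d.\ sequence of observations, and these
sequences are independent. Given $\bfn=(n_0,\dots,n_k)$, let $\hat G_i,\hat Z_i$
be the sample versions of $G_i,Z_i$ based on the first $n_i$ observations, and
combine them into $\hat G,\hat Z$ as above. The plug-in estimator is
$\tilde\beta_\gamma(\bfn)=\hat G^{-1}\hat Z$, defined arbitrarily when $\hat G$ is
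singular.

\subsection{Consistency and concentration}\label{sec:consistency}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For $c>0$ and
$0<\alpha<\frac14$, let
\[
a=\|G^{-1}\|,\qquad z=\|Z\|,\qquad
t=\frac{c}{2p(1\vee\gamma)\,a\,(1+az+c)},
\]
\[
T(\bfn)=1-\prod_{i=0}^k
\P\left(|X^{A_i}(1)|\vee\dots\vee|X^{A_i}(p)|\vee|Y^{A_i}|\le n_i^\alpha\right)^{n_i}.
\]

\begin{thm}\label{main}
Let $G_\Delta$ be non-singular, and fix $c>0$, $0<\alpha<\frac14$ and any
$\kappa>0$.
\begin{itemize}
\item[1)] $\tilde\beta_\gamma(\bfn)\to\beta_\gamma$ a.s.\ as
$n_0\wedge\dots\wedge n_k\to\infty$.
\item[2)] There is an $N$ such that, whenever all $n_i\ge N$,
\begin{equation}\label{large}
\P\left(\|\tilde\beta_\gamma(\bfn)-\beta_\gamma\|\ge c\right)
\le 2p\sum_{i=0}^ke^{-\kappa n_i^{1-4\alpha}}+T(\bfn).
\end{equation}
\item[3)] Assume that $M=\max_W\sup_{x>0}x^\zeta\P(|W|>x)$ is finite for some
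$\zeta>2$, where $W$ runs over all $X^{A_i}(l)$ and $Y^{A_i}$. Then for all
$n_i\ge1$,
\begin{equation}\label{all}
\P\left(\|\tilde\beta_\gamma(\bfn)-\beta_\gamma\|\ge c\right)
\le V\sum_{i=0}^ke^{-\kappa n_i^{1-4\alpha}}+T(\bfn),
\end{equation}
where
\begin{equation}\label{N}
V=2p\,e^{\kappa N^{1-4\alpha}},\qquad
N=\left(\frac{4\kappa}{st}\right)^{\frac1{4\alpha}}\vee
\left(\frac{4\kappa}{t}\right)^{\frac1{2\alpha}}
\end{equation}
and, for any choice of $r\in(1,2]$ with $2r<\zeta$,
\begin{equation}\label{s}
s=\left(\frac{t}{2\mu}\right)^{\frac1{r-1}},\qquad
\mu=\frac{\zeta}{\zeta-2r}M^{2r/\zeta}.
\end{equation}
\end{itemize}
\end{thm}

All three claims use the same deterministic fact.

\begin{lemma}\label{det}
If every entry of $\hat G_i-G_i$ and $\hat Z_i-Z_i$, $0\le i\le k$, has modulus
less than $t$, then $\|\tilde\beta_\gamma-\beta_\gamma\|<c$.
\end{lemma}
\begin{proof}
Let $\theta=c/(1+az+c)<1$. The environments enter $G$ and $Z$ with coefficients
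$1-\gamma$ and $(1+\gamma)w_i^2$, whose moduli sum to $2(1\vee\gamma)$. So
$\|\hat G-G\|$ and $\|\hat Z-Z\|$ are less than $2p(1\vee\gamma)t=\theta/a$. In
particular $\|\hat Gx\|\ge(1-\theta)\|x\|/a$ for all $x$, and $\hat G$ is
invertible. The equations $\hat G\tilde\beta_\gamma=\hat Z$ and $G\beta_\gamma=Z$
give
\[
G(\tilde\beta_\gamma-\beta_\gamma)=(\hat Z-Z)-(\hat G-G)\tilde\beta_\gamma .
\]
Thus $d=\|\tilde\beta_\gamma-\beta_\gamma\|$ satisfies
$d<\theta(1+\|\tilde\beta_\gamma\|)\le\theta(1+az+d)$, which rearranges to $d<c$.
\end{proof}

\begin{proof}[Proof of the first claim]
By the strong law of large numbers, a.s.\ $\hat G_i\to G_i$ and $\hat Z_i\to Z_i$
for every $i$. On this event, for each $c>0$, Lemma~\ref{det} applies once all
$n_i$ are large.
\end{proof}

\subsection{Comparison with the original constants}\label{sec:constants}
The first claim of \citet[Theorem~1]{KW} is part 1). Their second claim is
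\eqref{large} with $4p+2$ in place of $2p$, with $5T(\bfn)$ in place of
$T(\bfn)$, and with $\kappa=(\delta\wedge c)^2E^2$, where $0<\delta<1$ and $E$ is
a specific positive constant. Since our $\kappa$ is arbitrary, part 2) contains
it.

Their third claim asserts, under the hypothesis of part 3), that for
$0<\delta<1$ and all $n_i\ge1$,
\begin{equation}\label{printed}
\P\left(\|\tilde\beta_\gamma(\bfn)-\beta_\gamma\|\ge c\right)
\le V_0\sum_{i=0}^ke^{-\kappa_0n_i^{1-4\alpha}}+5T(\bfn),
\qquad V_0=10p\,e^{KL},
\end{equation}
where
\begin{gather*}
\kappa_0=\frac{(c\wedge\delta)^2(a\wedge\|G\|)^6}{6p^2(k+1)^2(1+\delta)(1\vee z)^2},
\qquad
K=\frac{(c\vee\delta)^2(a\vee\|G\|)^6}{6p^2(k+1)^2(1\wedge z)^2},\\
L=1+12M^{\frac{\zeta+2}{\alpha\zeta(\zeta-2)}}(p+1)^{\frac2{\alpha(\zeta-2)}}
\frac{(1+\gamma)(1\vee a)^3(1\vee z)}{c\wedge\delta}.
\end{gather*}
(Their exponent of $M$ contains an undefined $\zeta'$, which we read as $\zeta$.)
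Part 3) with $\kappa=\kappa_0$ gives \eqref{printed} with $V$ in place of $V_0$.
With $V_0$ itself the claim is false.

\begin{prop}\label{false}
Let $0<\alpha<\frac14$ and $\zeta>2$.
\begin{itemize}
\item[1)] For every $0<\delta<1$ there are a model \eqref{sem} with bounded
variables and non-singular $G_\Delta$, a value of $\gamma$ and sample sizes for
which \eqref{printed} fails at $c=1$.
\item[2)] If $\zeta<4/(1+4\alpha)$, then \eqref{printed} can fail even when
$\gamma=0$ and $M=1$, so that the reading of $\zeta'$ is immaterial.
\end{itemize}
\end{prop}

So the prefactor $V_0$, the constant $\kappa_0$ and the range $n_i\ge1$ cannot
all be kept. Theorem~\ref{main} keeps any two of them. Part 3) keeps the last
two. Part 2) keeps $V_0$ and $\kappa_0$ for $n_i\ge N$, since $2p\le V_0$.
Finally, $\kappa=t(s\wedge1)/4$ gives $N\le1$ in \eqref{N}, and then the proof
below yields \eqref{large} for all $n_i\ge1$.

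\begin{rema}\rm
Whenever $N^{1-4\alpha}\le L$ for $\kappa=\kappa_0$, we have $V\le V_0$ because
$\kappa_0\le K$, and \eqref{printed} follows exactly as printed. This is the
case, for example, if $\zeta\ge5$, $M\ge1$ and $\alpha\ge\frac4{19}$. Indeed,
taking $r=2$ and using
$1/t\le6p(1+\gamma)(1\vee a)^2(1\vee z)/(c\wedge\delta)$ in \eqref{N}, we find
$N^{4\alpha}\le60M^{4/\zeta}(1+\gamma)^2(1\vee a)^{16}\le L^{16/3}$.
\end{rema}

\section{Discussion}\label{sec:discussion}
The structural equations were needed only to make $G$ invertible. The rest of the
argument applies to any non-singular linear system whose coefficients are
estimated by sample second moments. The constant $\kappa$ is free because the
proof gives an exponent of order $n_i^{1-2\alpha}$, see \eqref{master}, and this
eventually exceeds every multiple of $n_i^{1-4\alpha}$. That bound holds for all
sample sizes under second moments alone. The weak $L^\zeta$ assumption serves
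only to give a formula for the number $s$.

\section{Remaining proofs}
\subsection{Proof of the second and third claims of Theorem~\ref{main}}
\label{sec:proof}
We begin with an inequality of Fuk--Nagaev type.

\begin{lemma}\label{dev}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ and integrable, and let $\lambda,t>0$
satisfy $\E[|\xi|\wedge\lambda\xi^2]\le t/2$. Then
\[
\P\left(\Big|\frac1n\sum_{u=1}^n\xi_u-\E\xi\Big|\ge t,\
\max_u|\xi_u|\le\frac1\lambda\right)\le2e^{-n\lambda t/2}.
\]
\end{lemma}
\begin{proof}
For every real $x$,
\[
e^x1_{|x|\le1}\le1+x+(|x|\wedge x^2).
\]
For $|x|\le1$ this is $e^x\le1+x+x^2$, and otherwise it reads $0\le1+x+|x|$.
Taking $x=\lambda\xi$, we get
\[
\E\left[e^{\lambda\xi}1_{|\lambda\xi|\le1}\right]
\le1+\lambda(\E\xi+t/2)\le e^{\lambda(\E\xi+t/2)}.
\]
By the Markov inequality and independence, the probability that
$\sum_u\xi_u\ge n(\E\xi+t)$ while all $|\lambda\xi_u|\le1$ is at most
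\[
e^{-n\lambda(\E\xi+t)}\,
\E\Big[\prod_{u=1}^ne^{\lambda\xi_u}1_{|\lambda\xi_u|\le1}\Big]
\le e^{-n\lambda t/2}.
\]
The same applies to $-\xi$.
\end{proof}

\begin{proof}[Proof of the second claim]
Let $\xi$ run over the finitely many products $X^{A_i}(l)X^{A_i}(m)$ and
$X^{A_i}(l)Y^{A_i}$. They are integrable, so by dominated convergence there is an
$s>0$ such that
\begin{equation}\label{small}
\E\left[|\xi|\wedge s\xi^2\right]\le t/2\qquad\text{for every such }\xi .
\end{equation}
Let $H$ be the event that, for every $i$, all coordinates of the $n_i$
observations from environment $i$ have modulus at most $n_i^\alpha$. Then
$\P(H^c)=T(\bfn)$, and on $H$ the sampled products from environment $i$ have
modulus at most $n_i^{2\alpha}$.

Let $\pi_i$ be the probability that $H$ occurs and one of the $p(p+1)$ entries of
$\hat G_i-G_i$ and $\hat Z_i-Z_i$ has modulus at least $t$. Lemma~\ref{dev} with
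$\lambda_i=s\wedge n_i^{-2\alpha}$ and a union bound give
$\pi_i\le4p^2e^{-n_i\lambda_it/2}$. Since $\pi_i\le\sqrt{\pi_i}$, Lemma~\ref{det}
shows that for all $n_i\ge1$,
\begin{equation}\label{master}
\P\left(\|\tilde\beta_\gamma(\bfn)-\beta_\gamma\|\ge c\right)
\le2p\sum_{i=0}^k\exp\left(-\frac t4\left(sn_i\wedge n_i^{1-2\alpha}\right)\right)
+T(\bfn).
\end{equation}
Define $N$ from $s$ by \eqref{N}. For $n_i\ge N$ we have
$\frac t4(sn_i\wedge n_i^{1-2\alpha})\ge\kappa n_i^{1-4\alpha}$, and
\eqref{large} follows.
\end{proof}

\begin{proof}[Proof of the third claim]
Every coordinate $W$ satisfies
\[
\E|W|^{2r}\le\int_0^\infty\left(1\wedge Mx^{-\zeta/(2r)}\right)dx=\mu,
\]
so $\E|\xi|^r\le\mu$ by the Cauchy--Schwarz inequality. As
$|\xi|\wedge s\xi^2\le s^{r-1}|\xi|^r$, the number $s$ in \eqref{s} satisfies
\eqref{small}. If all $n_i\ge N$, then \eqref{large} holds and implies
\eqref{all}. If some $n_i<N$, then $Ve^{-\kappa n_i^{1-4\alpha}}\ge1$ and
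\eqref{all} is trivial.
\end{proof}

\subsection{Proof of Proposition~\ref{false}}\label{sec:counter}
In both examples $p=k=w_1=1$, $B=0$ and $n_0=n_1=n$. Vectors are written in the
order $(Y,X)$.

\begin{proof}[Proof of 1)]
Let $n$ be odd, $0<h\le1/(n+1)$ and $\gamma=h^{-2}-1$. Take $A_1=(h,h)$ and noise
$(nh\eta,0)$, where $\eta$ is a uniform random sign. Then $X^{A_0}=0$, $X^{A_1}=h$
and $Y^{A_1}=h(1+n\eta)$, so $G_\Delta=h^2$ and $G=\hat G=Z=1$. The error
$\tilde\beta_\gamma-\beta_\gamma=\eta_1+\dots+\eta_n$ is an odd integer. Hence the
left-hand side of \eqref{printed} equals $1$ at $c=1$.

All variables have modulus at most $(n+1)h\le1$, so $T(\bfn)=0$ and
$M\le((n+1)h)^\zeta$. Since $\frac{\zeta+2}{\alpha(\zeta-2)}>4$, we have
$L=1+O(h^2)$ as $h\to0$ with $n$ fixed. Also $K=1/24$ and
$\kappa_0=\delta^2/(24(1+\delta))$. The right-hand side of \eqref{printed}
therefore tends to $20\exp(\frac1{24}-\kappa_0n^{1-4\alpha})$ as $h\to0$. This is
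less than $1$ if $n$ was chosen large.
\end{proof}

\begin{proof}[Proof of 2)]
Let $\gamma=0$ and $q=1/(10n)$. Take zero noise, and let $A_1$ equal
$(0,q^{-1/\zeta})$ with probability $q$ and $(1,1)$ otherwise. Then $M=1$,
$Z=1-q$ and $G=G_\Delta=1-q+q^{1-2/\zeta}$. Choose
$c=\delta=1-\beta_\gamma=q^{1-2/\zeta}/G\in(0,1)$. With probability at least
$9/10$, all $n$ observations from environment $1$ equal $(1,1)$, and then
$\tilde\beta_\gamma=1$. So the left-hand side of \eqref{printed} is at least
$9/10$, while $5T(\bfn)\le1/2$.

As $n\to\infty$ we have $G,Z\to1$ and $KL=O(c)\to0$, so $V_0\to10$. Moreover,
$\kappa_0n^{1-4\alpha}$ is of exact order $n^{4/\zeta-1-4\alpha}$, which tends to
infinity. The right-hand side of \eqref{printed} is thus at most $1/2+o(1)$.
\end{proof}

\end{document}
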